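\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\epsilon}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Cbar}{\overline{\mathbb C}}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Minimax estimation of survivor average causal effects with a substitution variable in multi-arm trials with logistic principal scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When outcomes are truncated by death, survivor average causal effects can be identified without principal ignorability by a substitution variable, a baseline covariate that is related to the outcome only through the principal stratum. We study how accurately they can then be estimated from $J$ arms of $N$ units each, under monotonicity and with bounded outcomes. Our main results assume a bounded, continuous, scalar substitution variable and logistic principal scores with a common slope. With few arms and well separated intercepts, each arm multiplies the minimax error for the always-survivor effect by $(\sqrt R+1)/(\sqrt R-1)$, where $R$ is that arm's relative risk of death across the range of the substitution variable. For equally spaced intercepts, this exponential growth ends when $J$ is of order $\log N$. For $J\ge\log^3N$ the minimax rate is $N^{-\omega/2}(\log N)^{1-\omega}$, where $\omega\in(0,1)$ is an explicit harmonic measure. An estimator that uses only two arms achieves this bound for every $J$. On equally fine grids, the rate for the effect among survivors of an interior dose is only $1/\log N$, and this lower bound extends to all principal scores that are uniformly analytic and increasing in the dose. We obtain the same laws for sensitivity to violations of the substitution assumption, and for two-arm trials in which that assumption is made for unobserved intermediate doses.
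\end{abstract}

\noindent{\it Keywords:} Causal inference; Harmonic measure; Minimax rate; Multiple treatments; Principal stratification; Truncation by death.

\section{Introduction}

A trial participant who dies before the final visit has no quality of life or body weight to measure. Since treatment can change who survives, the survivors of different arms are not comparable. Principal stratification (Frangakis and Rubin, 2002) restores comparability through the survivor average causal effect (SACE), a contrast among people who would live under each of the treatments compared. Randomization does not identify this effect, even when survival is monotone in treatment, and two assumptions are commonly added. Principal ignorability says that, given covariates, the stratum does not predict the outcome (Ding and Lu, 2017; Jiang et al., 2022). The substitution assumption reverses the roles: given the stratum, some covariate does not predict the outcome (Ding et al., 2011; Wang, Zhou and Richardson, 2017).

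For trials with more than two arms, Elliott et al.\ (2006) fitted mixture models, and Wang, Richardson and Zhou (2017) developed tests. Luo et al.\ (2023) proved that a substitution variable identifies the SACEs for any number of arms, provided that the principal scores are linearly independent. Tong et al.\ (2024) developed efficient estimators under principal ignorability, using logistic models for survival. In simulations they found the estimator of Luo et al.\ considerably more variable than their own bias-corrected estimator, and they advised using each approach as a check on the other. The value of that advice depends on how much information is left once principal ignorability is dropped. To our knowledge this has not been determined. Recent work gives sharp sensitivity bounds for two arms (Chen et al., 2026) and minimax theory for many treatment levels without truncation (Kramer et al., 2026), but neither addresses this question. Table~\ref{tab:lit} summarizes the closest results.

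\begin{table}[htbp]
\caption{Results on point identification of SACEs with multiple treatments. All assume monotonicity.}\label{tab:lit}
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{llll}
\toprule
 & Luo et al.\ (2023) & Tong et al.\ (2024) & This article\\ \midrule
\emph{Key assumption} & Substitution or linear model & Principal ignorability & Substitution\\
\emph{Number of arms} & Fixed & Fixed & Arbitrary\\
\emph{Outcome means} & Linear working model & Working model & Arbitrary across strata\\
\emph{Principal scores} & Working model & Working model & Logistic, common slope\\
\emph{Other covariates} & With & With & Without\\
\emph{Theory} & Identification, bounds & Efficiency bound & Minimax rates\\
\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

In this article we answer the question for bounded outcomes, a bounded continuous scalar substitution variable, and logistic principal scores with a common slope. First, when there are few arms, every arm multiplies the error for the always-survivor effect by an explicit factor. In a four-arm trial, the resulting loss of efficiency relative to principal ignorability can be a factor of several thousand. Second, the loss does not grow without limit. We construct an estimator with error of order at most $N^{-\omega/2}(\log N)^{1-\omega}$ for every number of arms, and we show that neither the exponent nor the power of the logarithm can be improved on fine grids of doses. Third, the always-survivor stratum is exceptional: on such grids, the effect among survivors of an interior dose has minimax rate $1/\log N$. None of our estimators needs to know the parameters of the principal scores, and the lower bounds apply even to estimators that know them.

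The arguments rest on the observation that, under the logistic link, the always-survivor mean is the value of a rational function at a point outside the range of the data. We can then draw on classical ideas: Carleman's formulas (Aizenberg, 1993), Chebyshev rational functions (Borwein and Erd\'elyi, 1995), and the two-interval geometry behind the conditioning of Cauchy matrices (Beckermann and Townsend, 2017). Power laws of a similar kind are known for deterministic analytic continuation (Demanet and Townsend, 2019; Grabovsky and Hovsepyan, 2020; Trefethen, 2020). Our lower bounds use two-point comparisons (Donoho and Liu, 1991) and moment matching (Wu and Yang, 2020), and the logarithmic rate parallels deconvolution with smooth errors (Fan, 1991). What is new is the reduction of the multi-arm problem to this geometry and the sharp statistical rates that follow.

Section~\ref{s:model} sets out the model. Section~\ref{s:main} constructs the estimators and states the minimax results. Section~\ref{s:sens} treats violations of the substitution assumption, Section~\ref{s:two} treats two-arm trials, and Section~\ref{s:disc} discusses limitations. All proofs are in the Supplementary Material, which follows the main text.

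\section{Notation, causal estimands, and assumptions}\label{s:model}

A randomized trial has ordered arms $z=1,\ldots,J$, with $J\ge2$ and $N$ independent units in each arm. Every unit has a baseline covariate $A$, potential survival indicators $S(z)$, and potential outcomes $Y(z)\in[0,1]$, defined when $S(z)=1$. In arm $z$ we observe $A$, $S=S(z)$ and, for survivors, $Y=Y(z)$. We set $SY=0$ for those who die.

\begin{assumption}[\emph{Monotonicity}]\label{a:mono}
$S(1)\le S(2)\le\cdots\le S(J)$.
\end{assumption}

We label the principal strata by $T=\min\{z:S(z)=1\}$, with $T=J+1$ for those who never survive. The always-survivors have $T=1$, and the index of Tong et al.\ (2024) is $G=J+1-T$. Let $p_z(a)=\Pr\{S(z)=1\mid A=a\}$ and $p_0=0$. Stratum $t$ has conditional probability $e_t(a)=p_t(a)-p_{t-1}(a)$. We call both $p_z$ and $e_t$ principal scores, and write $\bar p_z$ and $\bar e_t$ for their means over $A$. Our estimands are
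\[
\Delta(z)=E\{Y(J)-Y(z)\mid S(z)=1\},\qquad 1\le z<J.
\]
Thus $\Delta(1)$ is the always-survivor effect of the highest arm against the lowest. To compare a lower arm with those below it, relabel that arm as $J$.

\begin{assumption}[\emph{Substitution variable, with tolerance $\gamma\ge0$}]\label{a:sub}
For all $t\le z$ there is a number $\mu_t(z)\in[0,1]$ such that $|E\{Y(z)\mid T=t,A\}-\mu_t(z)|\le\gamma$ almost surely.
\end{assumption}

The case $\gamma=0$ is the mean version of the assumption of Luo et al.\ (2023). A positive $\gamma$ is a sensitivity parameter, which we treat as known. We abbreviate $\mu_t(J)$ to $\mu_t$. Nothing links the means of different strata, so principal ignorability may fail arbitrarily. Let $\sigma(s)=1/(1+e^{-s})$ and fix $L\ge2$.

\begin{assumption}[\emph{Logistic principal scores}]\label{a:logit}
The covariate $A$ takes values in $[-1,1]$ and has a density that is at least $1/L$ there. Moreover $p_z(a)=\sigma(\alpha_z+\beta a)$, where
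\[
-L\le\alpha_1<\cdots<\alpha_J\le L,\qquad \alpha_J-\alpha_1\ge1/L,\qquad 1/L\le\beta\le L.
\]
\end{assumption}

The common slope keeps the survival curves from crossing. The functions $e_1,\ldots,e_J$ are then linearly independent, so every $\mu_t(z)$ is identified when $\gamma=0$.

We call $J$, the principal scores and the law of $A$ together a \emph{design}. Its mesh is $\eta=\max_{t\ge2}(\alpha_t-\alpha_{t-1})$. For a given design, let $\mathcal P$ be the set of laws satisfying Assumptions \ref{a:mono} and \ref{a:sub}, and define the minimax risk
\[
\cR_z=\inf_{\wh\Delta}\sup_{P\in\mathcal P}E_P|\wh\Delta-\Delta(z)|.
\]
The infimum includes estimators that know the design. Let $P_0\in\mathcal P$ be the law under which all outcomes are Bernoulli$(1/2)$, independently of $(A,T)$. Both identifying assumptions hold exactly under $P_0$. Finally, put
\[
\eps=\gamma+N^{-1/2},\qquad \ell=\log(1/\eps).
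\]
Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. All finite-sample statements assume that $\eps$ is smaller than such a constant. No constant depends on $J$.

\section{Identification and estimation}\label{s:main}

\subsection{Bridge function estimators}\label{ss:bridge}

Write $y_t=e^{\alpha_t}$ and $x=e^{-\beta a}$, so that $p_t(a)=y_t/(y_t+x)$. When $\gamma=0$, the regression of $SY$ on $A$ in arm $J$ equals $\sum_t\mu_te_t(a)$. This is a rational function of $x$. It is observed on the first of the two intervals
\[
I_+=[e^{-\beta},e^{\beta}],\qquad I_-=[-y_J,-y_1],
\]
its poles lie in the second, and its value at $x=0$ is $\mu_1$.

Let $\Cbar$ denote the Riemann sphere. We call $k$ \emph{admissible} if it is bounded and holomorphic on $\Cbar\setminus I_+$, is real at the real points of this set, and has continuous boundary values on each side of $I_+$. Define
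\[
h_k(a)=\frac\beta\pi\,\Img k(e^{-\beta a}+i0),\qquad -1\le a\le1.
\]

\begin{proposition}[\emph{Bridge identity}]\label{p:bridge}
For every admissible $k$ and every real $s$,
\[
\int_{-1}^1h_k(a)\,\sigma(s+\beta a)\,da=k(0)-k(-e^s).
\]
Consequently, under Assumption \ref{a:logit} and with $y_0=0$,
\begin{equation}\label{e:bridge}
\int_{-1}^1h_k(a)\sum_{t=1}^J\mu_te_t(a)\,da=\sum_{t=1}^J\mu_t\{k(-y_{t-1})-k(-y_t)\}.
\end{equation}
\end{proposition}

If $k(0)=1$ and $k$ vanishes at every $-y_t$, the right side of \eqref{e:bridge} is $\mu_1$. Then $h_k$ is a bridge function, analogous to those used with proxies of unmeasured confounders (Miao et al., 2018). In general, the size of $k$ near $I_+$ controls the noise, and its variation on $I_-$ controls the bias.

To obtain an estimator, hold out $\lfloor N/2\rfloor$ units of arm $J$ and call all other units the pilot sample. In each arm, fit a logistic regression of $S$ on $A$ to the pilot units by maximum likelihood over $[-L,L]\times[1/L,L]$. Let $\wh\alpha_t$ be the intercept from arm $t$ and $\wh\beta$ the slope from arm $J$. Let $\wh r(a)$ be the value of $SY$ for the held-out unit whose covariate is nearest to $a$. Given a function $k$ built from the pilot sample, with $\wh\beta$ in place of $\beta$ in both $I_+$ and $h_k$, set
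\[
\wh\theta(k)=\int_{-1}^1h_k(a)\wh r(a)\,da.
\]
Let $\bar Y_z$ be the mean outcome of the survivors in arm $z$, or zero if there are none. Our estimators of $\Delta(1)$ are $\wh\theta(k)-\bar Y_1$, truncated to $[-1,1]$, for two choices of $k$.

\subsection{Trials with few arms}

Let $R_t$ be the relative risk of death in arm $t$ between the two extremes of $A$, and define
\[
R_t=\frac{1-p_t(-1)}{1-p_t(1)},\qquad \kappa_t=\frac{\sqrt{R_t}+1}{\sqrt{R_t}-1},\qquad K=\prod_{t=1}^J\kappa_t.
\]
The principal square root $u(\zeta)=\{(e^\beta-\zeta)/(e^{-\beta}-\zeta)\}^{1/2}$ maps $\Cbar\setminus I_+$ onto the right half-plane. Put
\begin{equation}\label{e:few}
b_t(\zeta)=\frac{u(\zeta)-u(-y_t)}{u(\zeta)+u(-y_t)},\qquad k^{\rm F}=\prod_{t=1}^J\kappa_tb_t .
\end{equation}
Since $u(0)=e^\beta$ and $u(-y_t)=e^\beta R_t^{-1/2}$, we have $b_t(0)=1/\kappa_t$. Hence $k^{\rm F}(0)=1$, $|k^{\rm F}|\le K$, and $k^{\rm F}$ vanishes at every $-y_t$. Let $\wh\Delta^{\rm F}$ be the estimator based on $k^{\rm F}$ with the pilot estimates plugged in.

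\begin{theorem}[\emph{The price of each arm}]\label{t:few}
Suppose that Assumptions \ref{a:mono}--\ref{a:logit} hold.
\begin{enumerate}
\item[(a)] For every design, $E|\wh\Delta^{\rm F}-\Delta(1)|\le CK\eps$.
\item[(b)] If $\alpha_t-\alpha_{t-1}\ge1/(LJ)$ for all $t\ge2$, and $J\le c\ell$, then $\cR_1\ge cK\eps$.
\item[(c)] Fix any design and let $\gamma=0$. Under $P_0$, the asymptotic variance of $\sqrt N\{\wh\Delta-\Delta(1)\}$ is at least $(16\bar p_J)^{-1}\prod_{t<J}\kappa_t^2$ for every regular estimator $\wh\Delta$.
\end{enumerate}
\end{theorem}

Part (c) involves no spacing condition. An added arm multiplies the bound by its factor $\kappa_t^2$ even if it is almost identical to an existing arm. The proofs of the lower bounds with $\gamma=0$ perturb only the stratum means, and keep them constant in $A$. These bounds therefore also apply to larger models, such as those with arm-specific logistic slopes or stratum-specific linear outcome regressions.

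\begin{example}
Under principal ignorability, the efficient influence function of Tong et al.\ (2024, Theorem~1) gives the asymptotic variance $1/(4\bar p_1)+E\{p_1(A)^2/p_J(A)\}/(4\bar p_1^2)$ at $P_0$. This is at most $1/(2\bar p_1)$. If $\bar p_1\ge\bar p_J/2$, replacing principal ignorability by the substitution assumption thus multiplies the variance by at least $\prod_{t<J}\kappa_t^2/16$. Rounded down, this factor is as follows.
\begin{center}\upshape
\begin{tabular}{lrrr}
\toprule
 & $J=3$ & $J=4$ & $J=5$\\ \midrule
All $R_t\le2$ & 72 & 2{,}450 & 83{,}000\\
All $R_t\le4$ & 5 & 45 & 410\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{Trials with many arms}\label{ss:many}

Because $K$ grows exponentially in $J$, the bound in Theorem \ref{t:few}(a) becomes useless once $J$ exceeds a multiple of $\log N$. The remedy is to make $k$ nearly flat on all of $I_-$, instead of making it vanish at each pole. Define
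\[
D(\zeta)=(\zeta+y_J)(\zeta+y_1)(\zeta-e^{-\beta})(\zeta-e^{\beta}),\qquad
\omega=\frac{\int_{-y_1}^{0}D(\zeta)^{-1/2}\,d\zeta}{\int_{-y_1}^{e^{-\beta}}D(\zeta)^{-1/2}\,d\zeta}.
\]
The number $\omega\in(0,1)$ is a harmonic measure: it is the probability that planar Brownian motion started at $0$ hits $I_+$ before $I_-$. It depends on the design only through $(\alpha_1,\alpha_J,\beta)$.

Let $\lambda=\pi/\int_{I_+}|D|^{-1/2}$ and $\rho=\exp(-\lambda\int_{-y_1}^{e^{-\beta}}D^{-1/2})$. The function
\[
w(\zeta)=\exp\Big\{\lambda\int_{e^{-\beta}}^{\zeta}D(\xi)^{-1/2}\,d\xi\Big\},
\]
continued from the gap between the two intervals, maps $\Cbar\setminus(I_+\cup I_-)$ conformally onto the annulus $\rho<|w|<1$. It satisfies $w(0)=\rho^{1-\omega}$. Put
\begin{equation}\label{e:many}
m=\Big\lceil\frac{\log(\ell/\eps)}{\log(1/\rho)}\Big\rceil,\qquad
k^{\rm M}=\frac{w^m+\rho^{2m}w^{-m}}{w(0)^m+\rho^{2m}w(0)^{-m}} .
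\end{equation}
Let $\wh\Delta^{\rm M}$ be the estimator based on $k^{\rm M}$ with $(\wh\alpha_1,\wh\alpha_J,\wh\beta)$ plugged in, after projecting $(\wh\alpha_1,\wh\alpha_J)$ onto the convex set allowed by Assumption \ref{a:logit}. It uses only arms $1$ and $J$, and it does not depend on how many arms lie between them.

\begin{theorem}[\emph{Minimax rate with many arms}]\label{t:many}
Suppose that Assumptions \ref{a:mono}--\ref{a:logit} hold.
\begin{enumerate}
\item[(a)] For every design, $E|\wh\Delta^{\rm M}-\Delta(1)|\le C\eps^{\omega}\ell^{1-\omega}$.
\item[(b)] If $\eta\ell\le c$, then $\cR_1\ge c\exp(-C\ell^{3/2}\eta^{1/2})\,\eps^{\omega}\ell^{1-\omega}$.
\end{enumerate}
In particular, $\cR_1\asymp\eps^\omega\ell^{1-\omega}$ whenever $\eta\le\ell^{-3}$.
\end{theorem}

Theorems \ref{t:few} and \ref{t:many} together locate a phase transition at a logarithmic number of arms.

\begin{corollary}[\emph{Phase transition}]\label{c:phase}
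Under Assumptions \ref{a:mono}--\ref{a:logit} with $\gamma=0$, fix $(\alpha_1,\alpha_J,\beta)$, space the intercepts equally, and let $N\to\infty$. Then $\cR_1=N^{-1/2+o(1)}$ if $J=o(\log N)$, and $\cR_1=N^{-\omega/2+o(1)}$ if $J/\log N\to\infty$. If $J\ge\log^3N$, then $\cR_1\asymp N^{-\omega/2}(\log N)^{1-\omega}$.
\end{corollary}

\begin{example}\label{ex:half}
Let $\alpha_J=-\alpha_1=\beta$. The covariate then moves the log odds of survival over the same range as the treatment does. Here $D$ is an even function, so $\omega=1/2$, and the minimax rate on fine grids is $N^{-1/4}(\log N)^{1/2}$.
\end{example}

\subsection{Effects among survivors of an intermediate dose}

The stratum $\{S(z)=1\}$ is larger than the always-survivor stratum, so one might expect $\Delta(z)$ to be easier to estimate than $\Delta(1)$. The opposite is true on fine grids. The lower bounds here need neither the logistic link nor a scalar covariate.

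\begin{assumption}[\emph{Principal scores analytic in the dose}]\label{a:an}
The covariate $A$ takes values in an arbitrary space, and $p_z(a)=p(\alpha_z,a)$ with $-L\le\alpha_1<\cdots<\alpha_J\le L$. There is a constant $L'$ such that, for every $a$, the function $p(\cdot,a)$ is holomorphic and bounded by $L'$ within complex distance $1/L'$ of $[-L,L]$, and $p(s,a)\ge1/L'$ and $\partial_sp(s,a)\ge1/L'$ for $s\in[-L,L]$.
\end{assumption}

This covers the logistic, probit and complementary log-log links with a bounded covariate index. Under Assumption \ref{a:an}, constants may also depend on $L'$.

\begin{theorem}[\emph{Intermediate doses}]\label{t:mid}
Suppose that Assumptions \ref{a:mono} and \ref{a:sub} hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:an}, fix any design with $J\ge C$ and let $\gamma=0$. There is a $z<J$ such that, under $P_0$, the asymptotic variance of $\sqrt N\{\wh\Delta-\Delta(z)\}$ is at least $ce^{cJ}$ for every regular estimator $\wh\Delta$.
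\item[(b)] Under Assumption \ref{a:an}, if $\alpha_1+1/L\le\alpha_z\le\alpha_J-1/L$ and $\eta\le\ell^{-3}$, then $\cR_z\ge c/\ell$.
\item[(c)] Under Assumption \ref{a:logit}, for every $z<J$ there is an estimator of $\Delta(z)$ with mean absolute error at most $C/\ell$. It uses only arms $z$ and $J$ and does not require knowledge of the design.
\end{enumerate}
\end{theorem}

Each lower bound on $\cR_z$ in Theorems \ref{t:few}--\ref{t:mid} is also, up to a constant, a lower bound on the expected length under $P_0$ of any 95\% confidence interval that is valid over $\mathcal P$; see Lemma \ref{l:two}. So even if principal ignorability is true, an analysis that relies on the substitution variable cannot confirm its answer to any greater precision in this case.

\section{Sensitivity analysis under violation of the substitution assumption}\label{s:sens}

For $\gamma>0$ the estimand is only partially identified. Let $W(\gamma)$ be the supremum of the difference between the values of $\Delta(1)$ under two laws in $\mathcal P$ that have the same observed-data distribution.

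\begin{corollary}[\emph{Amplification of violations}]\label{c:sens}
Under Assumptions \ref{a:mono}--\ref{a:logit} with $0<\gamma\le c$,
\[
W(\gamma)\le C\min\big\{K\gamma,\ \gamma^\omega\log^{1-\omega}(1/\gamma)\big\}.
\]
The first term is sharp up to a constant if all gaps between intercepts are at least $1/(LJ)$ and $J\le c\log(1/\gamma)$. The second is sharp up to a constant if $\eta\le\log^{-3}(1/\gamma)$.
\end{corollary}

For comparison, suppose that principal ignorability is violated by at most $\gamma$, so that each $E\{Y(J)\mid T=t,A\}$ is within $\gamma$ of $E\{Y(J)\mid S(J)=1,A\}$. The identified set for $\Delta(1)$ then has width at most $2\gamma$, whatever the number of arms. In Example \ref{ex:half}, a violation of the substitution assumption of the same size produces a worst-case width of order $\{\gamma\log(1/\gamma)\}^{1/2}$ on fine grids.

\section{Extension to two-arm trials with unobserved doses}\label{s:two}

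Principal ignorability survives the removal of an arm, but the substitution assumption generally does not. With $\gamma=0$, removing arms $2,\ldots,J-1$ merges strata $2,\ldots,J$, and the merged stratum has conditional mean $\sum_{t\ge2}\mu_te_t(a)/\sum_{t\ge2}e_t(a)$. Under Assumption \ref{a:logit}, linear independence shows that this is free of $a$ only if $\mu_2=\cdots=\mu_J$. The usual two-arm assumption is therefore a statement about the two doses that happened to be studied. An investigator who believes only that $A$ acts through the lowest dose at which a person survives has to allow for doses that were never given.

\begin{corollary}[\emph{Unobserved doses}]\label{c:two}
Consider a two-arm trial with $N$ units per arm, whose covariate law, slope and intercepts $\alpha<\alpha'$ satisfy Assumption \ref{a:logit}.
\begin{enumerate}
\item[(a)] Suppose it is known only that the two arms are the lowest and highest arms of some design for which Assumptions \ref{a:mono}--\ref{a:logit} hold. The minimax risk for the two-arm SACE is then of exact order $\eps^\omega\ell^{1-\omega}$.
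\item[(b)] If that design may also contain doses below the lower arm, and $\alpha\ge-L+1/L$, the minimax risk is of exact order $1/\ell$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{s:disc}

We have determined what a substitution variable can deliver in a multi-arm trial with logistic principal scores. The error for the always-survivor effect grows by a known factor with each arm, and then levels off at a polynomial rate given by a harmonic measure. The effects among survivors of interior doses deteriorate to a logarithmic rate. The factors $\kappa_t$ and the exponent $\omega$ depend only on the survival model. They can be estimated before any outcome is examined, and so can indicate whether a substitution analysis is likely to be an informative check on principal ignorability.

The results have several limits. Theorems \ref{t:few} and \ref{t:many} are specific to the logistic link, and no version of them holds for all links. For instance, if $p_z(a)=\alpha_z+\beta a$ and $\gamma=0$, the regression of $SY$ on $A$ in arm $J$ has slope $\beta\mu_1$ for every $J$. Only parts (a) and (b) of Theorem \ref{t:mid} are free of the link. We have not found the exponent in the critical window $J\asymp\log N$, and our upper bounds do not cover additional covariates. Finally, the estimators were chosen to attain the optimal rates. We have not optimized their constants or studied their finite-sample behavior by simulation.

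\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Summary}

Section \ref{s:up} proves Proposition \ref{p:bridge} and the upper bounds, Section \ref{s:low} the lower bounds, and Section \ref{s:cor} the corollaries. We use four classical facts about polynomials (Borwein and Erd\'elyi, 1995; DeVore and Lorentz, 1993).
\begin{enumerate}
\item[(F1)] (Bernstein) A function that is real on a compact interval, and holomorphic and bounded by one on a fixed complex neighborhood of it, is within $C\tau^M$ on that interval of a real polynomial of degree at most $M$. Here $C$ and $\tau<1$ depend only on the interval and the neighborhood.
\item[(F2)] (Bernstein--Walsh) A polynomial of degree at most $M$ that is bounded by one on an interval is bounded by $C^M$ on any disc containing the interval. Here $C$ depends only on the ratio of their diameters.
\item[(F3)] (Remez) If a real polynomial of degree at most $M$ is bounded by one on $[-1,1]$ outside a set of measure $s\le1$, then it is bounded by $e^{CM\sqrt s}$ on $[-1,1]$, for an absolute constant $C$.
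\item[(F4)] (Jackson) A function on $[-1,1]$ with total variation $V$ is within $CV/M$ in $L^1$ of a polynomial of degree at most $M$, for an absolute constant $C$.
\end{enumerate}

We also record the properties of $w$. By the Schwarz--Christoffel formula (Nehari, 1952), $\log w$ maps the upper half-plane onto the rectangle $(\log\rho,0)\times(0,\pi)$, and $w$ extends by the reflection $w(\bar\zeta)=\overline{w(\zeta)}$. The upper side of $I_+$ is mapped onto the upper half of the unit circle, and $w(\infty)\in(-1,-\rho)$. On the upper side of $I_-$,
\begin{equation}\label{e:phi}
w(-y+i0)=\rho e^{i\phi},\qquad \frac{d\phi}{dy}=\lambda|D(-y)|^{-1/2},
\end{equation}
where $\phi$ increases from $0$ to $\pi$ as $y$ goes from $y_1$ to $y_J$. Rescaling each range of integration to $[0,1]$ shows that $\lambda$, $\rho$ and $\omega$ are smooth in $(\alpha_1,\alpha_J,\beta)$. On the compact convex set allowed by Assumption \ref{a:logit}, they are therefore Lipschitz, $\lambda\asymp1$, and $\rho,\omega\in[c,1-c]$. It follows that the integer $m$ in \eqref{e:many} satisfies
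\begin{equation}\label{e:m}
m\asymp\ell,\qquad \rho^m\asymp\eps/\ell.
\end{equation}

\section{Proof of the upper bounds}\label{s:up}

\subsection{Proof of Proposition \ref{p:bridge}}

Apply Cauchy's formula on a contour around $I_+$ and shrink the contour onto the interval. The endpoints contribute nothing because $k$ is bounded. The boundary values on the two sides are complex conjugates, so
\begin{equation}\label{e:cauchy}
k(\zeta)=k(\infty)+\frac1\pi\int_{I_+}\frac{\Img k(x+i0)}{x-\zeta}\,dx.
\end{equation}
Hence, for $y>0$,
\[
k(0)-k(-y)=\frac1\pi\int_{I_+}\Img k(x+i0)\,\frac{y}{x+y}\,\frac{dx}x.
\]
Substituting $x=e^{-\beta a}$ and $y=e^s$ gives the first identity. Taking differences at $s=\alpha_t$ and $s=\alpha_{t-1}$, with $\alpha_0=-\infty$, gives \eqref{e:bridge}. \qed

\subsection{Two lemmas}

\begin{lemma}\label{l:pilot}
Let $d$ be any one of $|\wh\alpha_t-\alpha_t|$ or $|\wh\beta-\beta|$. For every $B>0$, $E\exp(B\sqrt Nd)$ is bounded by a constant depending only on $B$ and $L$.
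\end{lemma}

\begin{proof}
The second-moment matrix of $(1,A)$ has smallest eigenvalue at least $c$. By Hoeffding's inequality, its empirical version in the relevant arm has smallest eigenvalue at least $c/2$, except with probability $Ce^{-cN}$. On that event the average log-likelihood is strongly concave on the parameter box, with modulus bounded below. The box is convex and contains the truth, so $d$ is at most $C$ times the norm of the average score at the truth. This score is an average of bounded vectors with mean zero. Since also $d\le2L$, Hoeffding's inequality gives $\Pr(d>x)\le Ce^{-cNx^2}$ for all $x>0$. Integrating this bound proves the claim.
\end{proof}

By H\"older's and Jensen's inequalities, the same conclusion holds for the sum of a fixed number of such errors, and for the average of any number of them. It also holds after projection onto a convex set that contains the truth.

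Let $\mu(s)=\mu_t$ for $s\in(\alpha_{t-1},\alpha_t]$, and $\mu(s)=0$ for $s>\alpha_J$. Define
\[
q(v)=\int_{-\infty}^\infty\mu(s)\sigma'(s+v)\,ds,\qquad\text{so that}\qquad q(\beta a)=\sum_t\mu_te_t(a).
\]
Then $|q'|\le\int|\sigma''|=1/2$, whatever the value of $J$.

\begin{lemma}\label{l:quad}
Let $k$ depend only on the pilot sample, be admissible for $\wh\beta$, and satisfy $|k|\le H$. Conditionally on the pilot sample,
\[
E\Big|\wh\theta(k)-\int_{-1}^1h_k(a)q(\wh\beta a)\,da\Big|\le CH(\eps+|\wh\beta-\beta|).
\]
\end{lemma}

\begin{proof}
We have $|h_k|\le CH$. Let $n=\lfloor N/2\rfloor$. Write $A_{(a)}$ for the held-out covariate nearest to $a$, and $V_i$ for the set of $a\in[-1,1]$ whose nearest held-out unit is $i$. By Assumption \ref{a:sub}, the regression of $SY$ on $A$ in arm $J$ is within $\gamma$ of $q(\beta A)$. Given the held-out covariates, $\wh\theta(k)$ therefore has variance at most $CH^2\sum_i|V_i|^2$, and its mean differs from the integral in the statement by at most
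\[
CH\Big(\gamma+|\wh\beta-\beta|+\int_{-1}^1|A_{(a)}-a|\,da\Big).
\]
The lower bound on the density gives $\Pr(|A_{(a)}-a|>x)\le e^{-nx/L}$, so the last integral has expectation at most $C/N$.

If $a<a'$ have the same nearest unit, the interval $(a,a')$ contains at most one held-out covariate, and so one of its two open halves is empty. This has probability at most $2e^{-n(a'-a)/(2L)}$. Integrating over $(a,a')$ gives $E\sum_i|V_i|^2\le C/N$.
\end{proof}

We will also use two simple facts. Since $\bar p_z\ge c$, the mean $\bar Y_z$ estimates $E\{Y(z)\mid S(z)=1\}$ with mean absolute error at most $CN^{-1/2}$. Also $|E\{Y(J)\mid T=1\}-\mu_1|\le\gamma$. For $\Delta(1)$ it is thus enough to bound $E|\wh\theta(k)-\mu_1|$.

\subsection{Proof of Theorem \ref{t:few}(a)}

Each $\kappa_t$ is at least $1+c$, and $\log\kappa_t$ is Lipschitz in $(\alpha_t,\beta)$. If $K\eps>1$, the claim follows from the truncation to $[-1,1]$. Otherwise $J\le C\log N\le C\sqrt N$. Let $d=|\wh\beta-\beta|+J^{-1}\sum_t|\wh\alpha_t-\alpha_t|$, and let $k$ be the plug-in version of $k^{\rm F}$. Then $k$ is admissible for $\wh\beta$, $k(0)=1$, and
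\[
|k|\le\wh K\le Ke^{CJd}\le Ke^{C\sqrt Nd}.
\]
By \eqref{e:bridge} with slope $\wh\beta$, and summation by parts with $\mu_{J+1}=0$,
\[
\int h_k(a)q(\wh\beta a)\,da=\mu_1-\sum_{t=1}^J(\mu_t-\mu_{t+1})k(-y_t).
\]
On the negative axis, $\wh u$ takes values in $[1,e^L]$. Hence $|\wh b_s(-y_t)|\le\tau_0=(e^L-1)/(e^L+1)$ for all $s$ and $t$. Moreover $|\wh b_t(-y_t)|\le C|\wh\alpha_t-\alpha_t|$, because $\wh b_t$ vanishes at $-\wh y_t$. The last sum is therefore at most $C\wh K\tau_0^{J-1}Jd\le C\wh Kd$ in absolute value. With Lemma \ref{l:quad}, the conditional mean of $|\wh\theta(k)-\mu_1|$ is at most $CK\eps(1+\sqrt Nd)e^{C\sqrt Nd}$. Lemma \ref{l:pilot} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:many}(a)}

We first examine $k^{\rm M}$ for arbitrary permitted values of $(\alpha_1,\alpha_J,\beta)$. By \eqref{e:phi}, its numerator equals $2\rho^m\cos m\phi$ on both sides of $I_-$. By Morera's theorem it extends holomorphically across $I_-$, so $k^{\rm M}$ is admissible. The numerator is bounded by $2$ on the annulus, and the denominator is at least $\rho^{(1-\omega)m}$. The function $\cos m\phi$ has total variation $2m$ on $[0,\pi]$. Using \eqref{e:m}, we obtain
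\begin{equation}\label{e:kM}
|k^{\rm M}|\le C(\ell/\eps)^{1-\omega},\qquad
\sup_{I_-}|k^{\rm M}|+\operatorname{TV}_{I_-}(k^{\rm M})\le6m\rho^{\omega m}\le C\ell(\eps/\ell)^\omega,
\end{equation}
where TV denotes total variation.

Now let $k$ be the plug-in version, and put $d=|\wh\alpha_1-\alpha_1|+|\wh\alpha_J-\alpha_J|+|\wh\beta-\beta|$. Let $\widetilde\alpha_t$ be the point of $[\wh\alpha_1,\wh\alpha_J]$ closest to $\alpha_t$. Define $\widetilde\mu$ and $\widetilde q$ like $\mu$ and $q$, with the same $\mu_t$ but with the intercepts $\widetilde\alpha_t$. The step functions $\mu$ and $\widetilde\mu$ differ only between $\alpha_1$ and $\wh\alpha_1$, and between $\wh\alpha_J$ and $\alpha_J$. Hence $|q-\widetilde q|\le d/4$.

The points $-\widetilde y_t=-e^{\widetilde\alpha_t}$ form a monotone sequence in the estimated interval $\wh I_-$. By Proposition \ref{p:bridge},
\[
\int h_k(a)\widetilde q(\wh\beta a)\,da-\mu_1=-\mu_1k(-\widetilde y_1)+\sum_{t\ge2}\mu_t\{k(-\widetilde y_{t-1})-k(-\widetilde y_t)\}.
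\]
This is bounded in absolute value by the second expression in \eqref{e:kM}, evaluated at the estimates. Together with Lemma \ref{l:quad}, the conditional mean of $|\wh\theta(k)-\mu_1|$ is at most
\[
C(\eps+d)(\ell/\eps)^{1-\wh\omega}+C\ell(\eps/\ell)^{\wh\omega}
\le C(1+\sqrt Nd)\,(\ell/\eps)^{|\wh\omega-\omega|}\,\eps^\omega\ell^{1-\omega}.
\]
Finally, $|\wh\omega-\omega|\le Cd$ and $\log(\ell/\eps)\le C\sqrt N$. Lemma \ref{l:pilot} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:mid}(c)}

Let $\Psi(y)=E\,\sigma\{\min(\log y,\alpha_z)+\beta A\}$ for $0<y\le e^L$, with $\Psi(0)=0$. Then
\begin{equation}\label{e:psi}
\sum_{t\le z}\mu_t\bar e_t=\sum_{t=1}^J\mu_t\{\Psi(y_t)-\Psi(y_{t-1})\},\qquad \bar p_z=\Psi(e^L).
\end{equation}
The first quantity is within $\gamma$ of $E\{Y(J)S(z)\}$. Define $\wh\Psi$ in the same way from $\wh\alpha_z$, $\wh\beta$ and the empirical law of $A$ among the pilot units of arm $J$.

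The derivative of $\Psi(e^s)$ is $\mathbf 1(s\le\alpha_z)E\sigma'(s+\beta A)$. Both $\sigma'(s+ba)$ and $|\sigma''(s+ba)|$ are at most $Ce^s$ for $|a|\le1$ and $0\le b\le L$. Bounding the error of this derivative at each $s$ and integrating over $s\le L$ gives, by Lemma \ref{l:pilot},
\[
E\operatorname{TV}(\wh\Psi-\Psi)\le CN^{-1/2}.
\]

The function $v(\zeta)=\{e^{\wh\beta}-\wh u(\zeta)\}/\{e^{\wh\beta}+\wh u(\zeta)\}$ is admissible, is bounded by one, and vanishes at zero. The map $y\mapsto v(-y)$ is smooth on $[0,e^L]$, with derivative at least $c$ and with bounded first and second derivatives. Its image is an interval $[0,v_*]$ with $v_*\ge c$. As a function of $v$, $\wh\Psi$ has a derivative of total variation at most $C$. By (F4) there is a real polynomial $\Pi$ of degree at most $M+1$ with $\Pi(0)=0$ and
\[
\int_0^{v_*}|\Pi'-d\wh\Psi/dv|\,dv\le C/M.
\]
Thus $|\Pi|\le C$ on $[0,v_*]$, and (F2) gives $|\Pi|\le C^M$ on the unit disc. Take $M=\lceil c\ell\rceil$, with $c$ so small that $C^M\le C\eps^{-1/2}$, and let $k=-\Pi\circ v$.

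By \eqref{e:bridge}, $\int h_k(a)q(\wh\beta a)\,da$ differs from the first quantity in \eqref{e:psi} by at most $C/M+\operatorname{TV}(\wh\Psi-\Psi)$. By Lemmas \ref{l:pilot} and \ref{l:quad}, $\wh\theta(k)$ differs from this integral by at most $C\eps^{1/2}$ in mean. Since $\wh\Psi(e^L)\ge c$, the estimator $\wh\theta(k)/\wh\Psi(e^L)-\bar Y_z$ has mean absolute error at most $C/\ell$. \qed

\section{Proof of the lower bounds}\label{s:low}

\subsection{Two lemmas}

For $\delta\in\mathbb R^J$, write $q_\delta(a)=\sum_t\delta_te_t(a)$.

\begin{lemma}\label{l:two}
Suppose that $p_J(a)-p_z(a)\ge c_0>0$ for all $a$. Suppose also that $|\delta_t|\le1$ for all $t$ and $|q_\delta(a)|\le\eps\le1$ for all $a$. Put
\[
\Theta=\frac{c_0}{8\bar p_z}\Big|\sum_{t\le z}\delta_t\bar e_t\Big|.
\]
Then $\cR_z\ge0.4\,\Theta$. Moreover, every 95\% confidence interval that is valid over $\mathcal P$ has expected length at least $0.7\,\Theta$ under $P_0$.
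\end{lemma}

\begin{proof}
Obtain $P_1$ from $P_0$ by letting $Y(J)$, given $T=t$ and $A=a$, be Bernoulli with mean
\[
\frac12+\frac{c_0}8\Big\{\delta_t-\frac\gamma\eps\,\frac{\mathbf 1(t>z)\,q_\delta(a)}{p_J(a)-p_z(a)}\Big\}.
\]
This mean lies in $[1/4,3/4]$ and is within $\gamma$ of $1/2+c_0\delta_t/8$. So $P_1\in\mathcal P$, and the values of $\Delta(z)$ under $P_0$ and $P_1$ differ by $\Theta$.

The observed laws differ only in the outcomes of survivors in arm $J$. Under $P_1$ these are Bernoulli with mean $1/2+g(A)$, where
\[
g=\frac{c_0}8\Big(1-\frac\gamma\eps\Big)\frac{q_\delta}{p_J},\qquad |g|\le\frac{N^{-1/2}}8.
\]
The Kullback--Leibler divergence between the two trials is at most $4N\sup g^2\le1/16$. By Pinsker's inequality, their total variation distance is below $0.18$. For any estimator, the two risks therefore sum to at least $0.82\,\Theta$. Under $P_0$, a valid interval contains both values of $\Delta(z)$ with probability at least $1-0.05-0.05-0.18=0.72$.
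\end{proof}

Under Assumption \ref{a:logit} or \ref{a:an}, the first hypothesis holds with $c_0\ge c$ whenever $\alpha_J-\alpha_z\ge1/L$.

For the asymptotic variance bounds we use the submodel in which $Y(J)$ is Bernoulli with mean $1/2+\xi\delta_T$. At $\xi=0$, its Fisher information per unit of arm $J$ is $4E\{q_\delta(A)^2/p_J(A)\}$, and the other arms carry no information. By the convolution theorem (van der Vaart, 2000, Chapter 8), a regular estimator of $\Delta(z)$ has asymptotic variance at least
\begin{equation}\label{e:cr}
\frac{\big(\sum_{t\le z}\delta_t\bar e_t/\bar p_z\big)^2}{4E\{q_\delta(A)^2/p_J(A)\}}.
\end{equation}
If the denominator vanishes and the numerator does not, no regular estimator exists.

The next lemma moves a perturbation from a continuum of strata onto a finite grid.

\begin{lemma}\label{l:grid}
Let an interval $I$ of length between $1/L$ and $2L$ be divided into finitely many cells of length at most $\eta$. Let $M\ge1$ satisfy $M\eta\le c$, and put $\Gamma=1+\exp(CM^{3/2}\eta^{1/2})$. For every measurable $f$ with $|f|\le1$, there is a function $\bar f$ that is constant on cells, satisfies $|\bar f|\le\Gamma$, and has $\int_I\bar f\,\Pi=\int_If\,\Pi$ for all polynomials $\Pi$ of degree at most $M$.
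\end{lemma}

\begin{proof}
Let $\Pi\ne0$ be a real polynomial of degree at most $M$, and let $U$ be the union of the cells whose interiors contain a zero of $\Pi$. Then $|U|\le s=M\eta$. Since $\Pi$ has constant sign on each of the other cells,
\[
x=\int_{I\setminus U}|\Pi|\le\sum_{\text{cells }B}\Big|\int_B\Pi\Big|.
\]
By Markov's inequality, $|\Pi|\le x/s$ outside a subset of $I$ of measure at most $2s$. By (F3), $\sup_I|\Pi|\le e^{CM\sqrt s}x/s$. Therefore
\[
\Big|\int_If\,\Pi\Big|\le\int_I|\Pi|\le x+s\sup_I|\Pi|\le\Gamma\sum_B\Big|\int_B\Pi\Big|.
\]
So $\int_If\,\Pi$ is a linear functional of the vector $(\int_B\Pi)_B$, with norm at most $\Gamma$ for the sum of absolute values. By the Hahn--Banach theorem it equals $\sum_B\bar f_B\int_B\Pi$ for some numbers $|\bar f_B|\le\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{t:few}(b) and (c)}

Write $u_t=u(-y_t)$ and $\mathcal B=\prod_{t<J}b_t$. Define
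\[
Q=\frac12\Big(\mathcal B+\frac1{\mathcal B}\Big)=\frac{\prod_{t<J}(u-u_t)^2+\prod_{t<J}(u+u_t)^2}{2\prod_{t<J}(u^2-u_t^2)}.
\]
The numerator is a polynomial of degree $J-1$ in $u^2$. So $Q$ is a real rational function of $\zeta$ whose only possible poles are simple ones at $-y_1,\ldots,-y_{J-1}$. On $I_+$ the function $u$ is purely imaginary, so $|\mathcal B|=1$ and $|Q|\le1$ there. Also $Q(0)\ge\frac12\prod_{t<J}\kappa_t$.

The function $Q(\zeta)y_J/(y_J+\zeta)$ vanishes at infinity. By partial fractions,
\begin{equation}\label{e:pf}
Q(\zeta)\frac{y_J}{y_J+\zeta}=\sum_{t=1}^J\nu_t\frac{y_t}{y_t+\zeta}
\end{equation}
for some real $\nu_t$. Let $\delta_t=\sum_{s\ge t}\nu_s$. Then $q_\delta(a)=Q(e^{-\beta a})p_J(a)$ and $\delta_1=Q(0)$. The denominator of \eqref{e:cr} is at most $4\bar p_J$, and for $z=1$ the numerator is $Q(0)^2$. This proves (c).

For (b), write the left side of \eqref{e:pf} as $\Pi(\zeta)/\prod_t(\zeta+y_t)$, where $\Pi$ has degree at most $J-1$. We have $|\Pi|\le C^J$ on $I_+$, and hence $|\Pi(-y_t)|\le C^J$ by (F2). The spacing condition gives $|y_s-y_t|\ge c|s-t|/J$, so
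\[
\prod_{s\ne t}|y_s-y_t|\ge(c/J)^{J-1}(t-1)!\,(J-t)!\ge(c/J)^{J-1}\frac{(J-1)!}{2^{J-1}}\ge C^{-J}.
\]
Since $\nu_t=\Pi(-y_t)/\{y_t\prod_{s\ne t}(y_s-y_t)\}$, it follows that $\max_t|\delta_t|\le C^J$. If $J\le c\ell$, then $\eps\delta$ satisfies the hypotheses of Lemma \ref{l:two} with $z=1$. As $\kappa_J\le C$, we conclude that $\cR_1\ge c\eps Q(0)\ge cK\eps$. \qed

\subsection{Proof of Theorem \ref{t:many}(b)}

Let $Q_j=w^j+w^{-j}$. This function takes the same real values on the two sides of $I_+$, and they lie in $[-2,2]$. Hence it is bounded and holomorphic on $\Cbar\setminus I_-$. Take $m$ from \eqref{e:many}; then $m\ge2$ because $\eps$ is small. Since $w(\infty)\in(-1,-\rho)$, the numbers $Q_m(\infty)$ and $Q_{m-1}(\infty)$ have opposite signs, and $\vartheta=|Q_m(\infty)/Q_{m-1}(\infty)|\le1/\rho$. Thus $Q=Q_m+\vartheta Q_{m-1}$ satisfies
\[
Q(\infty)=0,\qquad \sup_{I_+}|Q|\le C,\qquad Q(0)\ge\rho^{-(1-\omega)m}.
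\]

The analogue of \eqref{e:cauchy} for the interval $I_-$ gives
\[
Q(\zeta)=-\int_{\alpha_1}^{\alpha_J}f'(s)\frac{e^s}{e^s+\zeta}\,ds,\qquad\text{where}\quad
f(s)=-\frac1\pi\int_s^{\alpha_J}\Img Q(-e^{s'}+i0)\,ds'.
\]
In particular $f(\alpha_1)=Q(0)$. Integration by parts yields
\begin{equation}\label{e:cont}
Q(e^{-\beta a})=f(\alpha_1)p_1(a)+\int_{\alpha_1}^{\alpha_J}f(s)\sigma'(s+\beta a)\,ds.
\end{equation}

We next bound $f$. By \eqref{e:phi}, $\Img Q_j=(\rho^j-\rho^{-j})\sin j\phi$ on the upper side of $I_-$, and $ds/d\phi=|D(-y)|^{1/2}/(\lambda y)$ with $y=e^s$. The last expression is the product of the unimodal function $\{(y-y_1)(y_J-y)\}^{1/2}$ and a smooth function of $y$. Its supremum and total variation are therefore at most $C$. Integrating by parts in $\phi$ shows that the integral of $\sin(j\phi)\,ds/d\phi$ over any subinterval of $[0,\pi]$ is at most $C/j$ in absolute value. Hence $|f|\le C\rho^{-m}/m$.

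Let $f_*=c\,m\rho^mf$, with $c$ chosen so that $|f_*|\le1$. By \eqref{e:m}, the right side of \eqref{e:cont} with $f_*$ in place of $f$ is at most $C\eps$ in absolute value, while
\[
f_*(\alpha_1)\ge c\,m\rho^{\omega m}\ge c\,\eps^\omega\ell^{1-\omega}.
\]
By (F1), for each $a$ the function $\sigma'(\cdot+\beta a)$ is within $C\tau^M$ of a polynomial of degree at most $M$ on $[-L,L]$. Take $M=\lceil C\ell\rceil$ so that $\tau^M\le\eps$. Since $\eta\ell\le c$, Lemma \ref{l:grid} applies to $f_*$ with the cells $(\alpha_{t-1},\alpha_t]$.

Let $\delta_t$, for $t\ge2$, be the values of the resulting step function, and let $\delta_1=f_*(\alpha_1)$. Because the moments up to degree $M$ agree, replacing $f_*$ by the step function changes the integral in \eqref{e:cont} by at most $C\Gamma\eps$. Thus $|q_\delta|\le C\Gamma\eps$ and $|\delta_t|\le\Gamma$. Lemma \ref{l:two}, applied to $\delta/(C\Gamma)$ with $z=1$, gives $\cR_1\ge c\,\Gamma^{-1}\eps^\omega\ell^{1-\omega}$. This is the claim. \qed

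\subsection{Proof of Theorem \ref{t:mid}(a) and (b)}

In both parts we take $\delta_1=0$. We identify $(\delta_2,\ldots,\delta_J)$ with a step function on the cells $(\alpha_{t-1},\alpha_t]$, so that $q_\delta(a)=\int\delta(s)\partial_sp(s,a)\,ds$. Let $\bar p(s)=Ep(s,A)$. By Cauchy's estimate and (F1), both $\partial_sp(\cdot,a)$ and $\bar p'$ are within $C\tau^M$ of polynomials of degree at most $M$ on $[-L,L]$.

(a) There are $J-1$ free coefficients. We can therefore choose $\delta\ne0$ orthogonal to all polynomials of degree at most $J-3$. Put $\Sigma=\sum_t|\delta_t|\bar e_t$ and $F_z=\sum_{t\le z}\delta_t\bar e_t$. Since $\bar e_t\ge(\alpha_t-\alpha_{t-1})/L'$, we have $|q_\delta|\le C\tau^J\Sigma$. For $J\ge C$ this implies $|F_J|=|Eq_\delta(A)|\le\Sigma/2$. Now
\[
\Sigma=\sum_{t\ge2}|F_t-F_{t-1}|\le2\sum_{z<J}|F_z|+|F_J|,
\]
so $|F_z|\ge\Sigma/(4J)$ for some $z<J$. For this $z$, the bound \eqref{e:cr} is at least $c\tau^{-2J}/J^2\ge ce^{cJ}$.

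(b) Write $s(\phi)=\{\alpha_1+\alpha_J+(\alpha_J-\alpha_1)\cos\phi\}/2$ for $\phi\in[0,\pi]$, and let $s(\phi_z)=\alpha_z$. By hypothesis $\sin\phi_z\ge c$. Take $M=\lceil C\ell\rceil$ with $\tau^M\le\eps$. The inequality $|\cos j\phi_z|+|\cos(j+1)\phi_z|\ge\sin\phi_z$ lets us choose $j\in\{M+2,M+3\}$ with $|\cos j\phi_z|\ge c$. Define $f$ on $[\alpha_1,\alpha_J]$ by $f\{s(\phi)\}=\sin j\phi$.

If $\Pi$ has degree at most $M$, then $\Pi\{s(\phi)\}\sin\phi$ is a sine polynomial of degree at most $M+1$. So $f$ is orthogonal to every such $\Pi$. Next, let $g(\phi)=\bar p'\{s(\phi)\}(\alpha_J-\alpha_1)\sin(\phi)/2$. It satisfies $g(\pi)=0$ and $g(\phi_z)\ge c$, and its first two derivatives are bounded. Integrating by parts twice,
\[
\int_{\alpha_1}^{\alpha_z}f\bar p'=\int_{\phi_z}^\pi g(\phi)\sin j\phi\,d\phi=\frac{g(\phi_z)\cos j\phi_z}j+O(j^{-2}).
\]
For small $\eps$ this is at least $c/\ell$ in absolute value.

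Apply Lemma \ref{l:grid} to $f$ separately on $[\alpha_1,\alpha_z]$ and on $[\alpha_z,\alpha_J]$. Since $\eta\le\ell^{-3}$, we have $\Gamma\le C$. The resulting step function $\delta$ is orthogonal to polynomials of degree at most $M$, so $|q_\delta|\le C\eps$. Its moments up to degree $M$ on $[\alpha_1,\alpha_z]$ equal those of $f$, so
\[
\Big|\sum_{t\le z}\delta_t\bar e_t\Big|=\Big|\int_{\alpha_1}^{\alpha_z}\delta\,\bar p'\Big|\ge c/\ell-C\eps\ge c/\ell.
\]
Lemma \ref{l:two} applied to $\delta/C$ completes the proof. \qed

\section{Proof of the corollaries}\label{s:cor}

\emph{Corollary \ref{c:phase}.} Equal spacing gives $1/(LJ)\le\eta\le4L/J$. If $J=o(\log N)$, then $K=e^{O(J)}=N^{o(1)}$, and parts (a) and (b) of Theorem \ref{t:few} apply. If $J/\log N\to\infty$, then $\eta\ell\to0$ and $\ell^{3/2}\eta^{1/2}=o(\log N)$, so Theorem \ref{t:many} applies. If $J\ge\log^3N$, then $\ell^{3/2}\eta^{1/2}$ is bounded. \qed

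\medskip\noindent
\emph{Corollary \ref{c:sens}.} If two laws have the same observed-data distribution, their estimands differ by at most the sum of the two risks of any estimator. Apply Theorems \ref{t:few}(a) and \ref{t:many}(a) and let $N\to\infty$. For the lower bounds, use the perturbations from the proofs of Theorems \ref{t:few}(b) and \ref{t:many}(b) with $\eps=\gamma$. The function $g$ in the proof of Lemma \ref{l:two} is then zero, so $P_0$ and $P_1$ have the same observed-data distribution, and $W(\gamma)\ge\Theta$. \qed

\medskip\noindent
\emph{Corollary \ref{c:two}.} The estimators in Theorems \ref{t:many}(a) and \ref{t:mid}(c) use only the two observed arms, and their bounds hold for every design. For the lower bounds, choose a design with mesh at most $\ell^{-3}$ that contains the two arms, with lowest intercept $\alpha$ in case (a) and $-L$ in case (b). Theorems \ref{t:many}(b) and \ref{t:mid}(b) apply even when all arms of that design are observed. \qed

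\end{document}
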